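# Tolerance Thresholds for Region-Based Pruning of POMDP Cross-Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based algorithms for the POMDP dynamic programming update keep a sum of vectors when the witness regions of its summands intersect. A solver that decides this only up to a tolerance $\varepsilon$ loses the thin intersections. We determine how much value can be lost with them. Suppose that $k$ sets over $|S|$ states are cross-summed, and that every input vector wins somewhere in its own set by a margin $\gamma$. If $\rho=k(|S|-1)\varepsilon/\gamma<1$, the loss is at most $\rho$ times the spread of the cross-sum, whatever the sizes of the sets. Scaling each constraint by its value at a witness point gives margin 1 for every minimal input. For intersection-based incremental pruning with this scaling, the threshold is optimal up to a constant factor: a tolerance of order $1/(k|S|)$ can delete every vector. Without scaling, it is optimal up to a factor $O(\log|S|)$.

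## 1 INTRODUCTION

Exact solution methods for partially observable Markov decision processes (POMDPs) represent a value function by a set of vectors, and use linear programs (LPs) to remove the useless ones. A major part of this work is pruning a cross-sum of $k$ sets, one for each observation. Incremental pruning (IP) alternates between summing and pruning (Cassandra, Littman, & Zhang 1997). Feng and Zilberstein (2004) obtained much smaller LPs by testing directly whether the witness regions of the summands intersect. Their algorithms are intersection-based and region-based incremental pruning (IBIP and RBIP). Later work accelerated pruning by decomposing and reusing LPs (Walraven & Spaan 2017; Roijers, Walraven, & Spaan 2018).

The intersection test involves strict inequalities, which in finite precision call for a tolerance. A tolerance is harmless for IP. Its filter (White 1991) discards a vector only when the vectors already retained are within $\varepsilon$ of it everywhere, so the loss is at most $k\varepsilon$ (see also Feng & Hansen 2001). This argument does not apply to IBIP, which discards a thin intersection without checking that anything nearby survives. Feng and Zilberstein report that their two algorithms return 720,501 and 703,278 vectors on the same problem, and attribute the difference to numerical error. We know of no analysis of what missing intersections can do to the value function.

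We therefore ask: if every input vector is clearly useful, how large a tolerance can region-based pruning afford? The answer is governed by the product of the number of observations and the number of states. We prove a bound on the loss that holds for IBIP and RBIP, and give a scaling of the constraints under which it applies to all minimal inputs. For IBIP we give examples that match the bound up to a constant factor under this scaling, and up to a logarithmic factor without it.

Section 2 defines pruning with a tolerance and relates it to plank problems in convex geometry. Section 3 proves the bound. Section 4 constructs the examples, and Section 5 concludes.

## 2 PRUNING WITH A TOLERANCE

Let $S$ be the set of states and $\mathcal B$ the simplex of beliefs, of dimension $d=|S|-1\ge1$. We identify a vector $v$ with the function $b\mapsto b\cdot v$, and a constant with a multiple of the all-ones vector. The *witness region* of $v$ in a set $\mathcal V$ is

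$$\mathcal B^v_{\mathcal V}=\{b\in\mathcal B \mid b\cdot(v-v')>0\ \ \forall v'\in\mathcal V-\{v\}\}.$$

A set is *minimal* if all its witness regions are nonempty. The input consists of minimal sets $\mathcal V_1,\dots,\mathcal V_k$, each with at least two vectors. Their cross-sum $\oplus_i\mathcal V_i$ contains all sums $\sum_i v_i$ with $v_i\in\mathcal V_i$, and represents the function

$$V(b)=\sum_i\max_{v\in\mathcal V_i}b\cdot v .$$

A sum is useful exactly when the witness regions of its summands intersect (Feng & Zilberstein 2004, Theorem 2).

### 2.1 SLACK AND SCALING

One could avoid a positive tolerance by testing the closed regions instead, but this gives up pruning on degenerate inputs. For $k$ copies of a two-vector set, all $2^k$ tuples pass the closed test, although only two are useful.

A tolerance has meaning only relative to a scaling of the constraints. Give each constraint $b\cdot(v-v')>0$ of $\mathcal V_i$ a weight $\omega_i(v,v')>0$. The *slack* of a vector at a belief, and the slack of a tuple, are

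$$\sigma_i(v,b)=\min_{v'\in\mathcal V_i-\{v\}}\frac{b\cdot(v-v')}{\omega_i(v,v')},\qquad \sigma(v_1,\dots,v_k)=\max_{b\in\mathcal B}\min_i\sigma_i(v_i,b).$$

The input has *margin* $\gamma>0$ if each $v\in\mathcal V_i$ has a belief $p_v$ with $\sigma_i(v,p_v)\ge\gamma$. We consider two scalings in particular.

- *Unit scaling* takes all weights equal to 1. The margin is then measured in units of value.
- *Witness scaling* picks any point $p_v$ in the witness region of each $v$, and takes $\omega_i(v,v')=p_v\cdot(v-v')$. Every minimal input then has margin 1. Finding the points takes one LP per input vector.

Table 1: The intersection test with tolerance $\varepsilon$.

```
procedure LP-INTERSECT(v_t, ..., v_k; ε)
1.  solve the following linear program
        variables: δ and a belief b
        maximize δ
        subject to the constraints
            b·(v_i − v') ≥ δ ω_i(v_i, v'),  ∀i ∈ [t,k], ∀v' ∈ V_i − {v_i}
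2.  if δ > ε return TRUE, else return FALSE
```

IBIP extends tuples one set at a time and keeps those that pass the intersection test. We write $\varepsilon$-IBIP for the version that uses Table 1. Extending a tuple cannot increase its slack, so $\varepsilon$-IBIP returns exactly the sums of the tuples with slack greater than $\varepsilon$.

More generally, call an algorithm *$\varepsilon$-faithful* if it returns a subset of the cross-sum that includes all these sums. RBIP is $\varepsilon$-faithful provided that its solver returns a belief whenever some belief gives every constraint a scaled value greater than $\varepsilon$. Indeed, every LP that could eliminate a tuple in RBIP uses a subset of that tuple's region constraints.

### 2.2 RELATION TO PLANK PROBLEMS

A plank is the set between two parallel hyperplanes. Its relative width is its width divided by the width of $\mathcal B$ in the same direction. Under unit scaling with margin $\gamma$, the beliefs at which two vectors of one set differ by at most $\varepsilon$ lie in a plank of relative width at most $\varepsilon/\gamma$.

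Bang (1951) conjectured that planks covering a convex body have total relative width at least 1, and Ball (1991) proved this for symmetric bodies. For general bodies the best published lower bound we know is $2/(1+\sqrt d)$ (Bakaev & Yehudayoff 2026). For sets of $n$ vectors, it shows that some tuple survives when

$$k\binom n2\frac{\varepsilon}{\gamma}<\frac{2}{1+\sqrt d}.$$

This deteriorates quickly with $n$, which is typically large in a POMDP.

For $n=2$, Bang's conjecture predicts a threshold of $\gamma/k$ in every dimension. Dimension-free results are also known for certain single convex partitions (Akopyan & Karasev 2012) and for Euclidean thickenings of several partitions (Balitskiy 2020). One might therefore expect a dimension-free threshold for larger sets. We show that the dependence on $n$ can be removed entirely, but that an essentially linear dependence on $d$ is then unavoidable, even for $k=2$.

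## 3 A BOUND ON THE LOSS

Let $\hat V$ be the value function of the vectors returned. Define the *spread* of the cross-sum by

$$\Delta=\max_{v,v'\in\oplus_i\mathcal V_i}\Big[\max_s\,(v-v')(s)-\min_s\,(v-v')(s)\Big].$$

It is at most twice the difference between the largest and smallest entries in the cross-sum.

**Theorem 1** *Suppose that the input has margin $\gamma$ under some scaling, and that $\rho=kd\varepsilon/\gamma<1$. Then every $\varepsilon$-faithful algorithm returns a nonempty set, and*

$$0\le V(b)-\hat V(b)\le\rho\Delta\qquad\text{for all } b\in\mathcal B.$$

*Moreover, $\hat V=V$ on at least a fraction $1-\rho$ of the volume of $\mathcal B$.*

For one set, a preference can be made strict by moving the belief slightly toward a witness point. This device is familiar from Stackelberg games, where $\gamma$ is called the inducibility gap (Gan et al. 2023). With several sets, such a move may change the winners in the other sets. We therefore move all beliefs at once and compare volumes. For $b_0\in\mathcal B$ and $0<\lambda\le1$, let $K_\lambda=(1-\lambda)b_0+\lambda\mathcal B$.

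**Lemma 1** *Let $0<t<\lambda\le1$. For each $i$, the beliefs at which some vector of $\mathcal V_i$ has slack at least $t\gamma$ occupy at least a fraction $(1-t/\lambda)^d$ of $K_\lambda$.*

**Proof.** Put $\lambda'=(\lambda-t)/(1-t)$. The sets $Q_v=K_{\lambda'}\cap\mathcal B^v_{\mathcal V_i}$ partition $K_{\lambda'}$ up to a set of volume zero. Let

$$Q'_v=(1-t)Q_v+t\,p_v .$$

Since $\sigma_i(v,\cdot)$ is concave, it is at least $t\gamma$ on $Q'_v$. In particular $Q'_v\subseteq\mathcal B^v_{\mathcal V_i}$, so the sets $Q'_v$ are disjoint. They lie in $K_\lambda$, because $(1-t)(1-\lambda')=1-\lambda$. Their total volume is

$$(1-t)^d(\lambda')^d\operatorname{vol}\mathcal B=(\lambda-t)^d\operatorname{vol}\mathcal B,$$

while $K_\lambda$ has volume $\lambda^d\operatorname{vol}\mathcal B$. ∎

**Proof of Theorem 1.** Fix $b_0$ and $\lambda\in(\rho,1]$, and choose $t$ with $\varepsilon/\gamma<t<\lambda/(kd)$. By Lemma 1, each set fails to have a vector of slack greater than $\varepsilon$ on at most a fraction $dt/\lambda$ of $K_\lambda$. These $k$ fractions sum to less than 1. Hence there is a belief $b=(1-\lambda)b_0+\lambda b_1$, with $b_1\in\mathcal B$, at which every set has such a vector. Their sum $v$ is returned, and it is optimal at $b$.

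Let $v^*$ be optimal at $b_0$, and put $w=v^*-v$. Then $b\cdot w\le0$, so

$$V(b_0)-\hat V(b_0)\le b_0\cdot w\le (b_0-b)\cdot w=\lambda\,(b_0-b_1)\cdot w\le\lambda\Delta .$$

Letting $\lambda$ decrease to $\rho$ gives the bound. For the last statement, take $\lambda=1$. The same argument shows that $\hat V=V$ outside a fraction $kdt$ of $\mathcal B$, and we let $t$ decrease to $\varepsilon/\gamma$. ∎

Under witness scaling, any tolerance $\varepsilon<1/(kd)$ therefore costs at most $kd\varepsilon\Delta$, on every minimal input. The loss averaged over uniformly distributed beliefs is at most $(kd\varepsilon)^2\Delta$.

## 4 MATCHING EXAMPLES

The union bound in the last proof looks wasteful, since it allows the bad beliefs of the different sets to fit together with no overlap. We now show that, up to the stated factors, they can be made to cover the simplex.

Both constructions use states in pairs $(j,+)$ and $(j,-)$. To reach a prescribed number of states, we add copies of an existing state. This changes no margin and no slack of a tuple.

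### 4.1 WITNESS SCALING

**Theorem 2** *For all $k\ge2$ and $|S|\ge8$, there are $k$ minimal sets, each with at most $|S|$ vectors, and a choice of witness points, such that under witness scaling every tuple has slack at most*

$$\frac{12}{(k-1)(|S|-7)}.$$

*For any $\varepsilon$ at least this large, $\varepsilon$-IBIP returns the empty set.*

The construction uses the cyclic partial sums of the cycle lemma (Dvoretzky & Motzkin 1947). The alternation between odd and even indices was suggested by the bracketing construction of symmetric chains (Greene & Kleitman 1976).

**Proof.** Let $L=2\lfloor|S|/4\rfloor\ge4$. Indices are taken modulo $L$, and $\langle j\rangle\in\{0,\dots,L-1\}$ denotes the residue of $j$. Put

$$x_j=b(j,+)+b(j,-),\qquad y_j=b(j,+)-b(j,-).$$

Let $\delta=2/(k-1)$ and $\eta=\delta/4$. For $a=1,\dots,k$, let $\theta_a=-1+(a-1)\delta$ and

$$h^a_j=-\sum_i\langle j-i\rangle\,x_i+\frac{\theta_a}{2}(-1)^j .$$

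Since $\sum_i x_i=1$,

$$h^a_{j+1}-h^a_j=Lx_{j+1}-1-\theta_a(-1)^j. \tag{1}$$

Let $J_1$ be the odd indices, $J_k$ the even indices, and $J_a$ all indices for $1<a<k$. As $\theta_1=-1$ and $\theta_k=1$, Equation (1) gives

$$j\notin J_a\ \Longrightarrow\ j+1\in J_a\ \text{ and }\ h^a_{j+1}=h^a_j+Lx_{j+1}. \tag{2}$$

Define

$$\mathcal V_a=\{h^a_j\pm\eta y_j\mid j\in J_a\}.$$

We call $j$ the index of these two vectors, and call them twins.

*Witness points.* For $h^a_j\pm\eta y_j$ we use the point mass on state $(j,\pm)$. There the vector beats its twin by $2\eta$. It beats each vector of index $j'\neq j$ by at least

$$\langle j'-j\rangle-1+\eta>0. \tag{3}$$

So the sets are minimal, and these advantages are the weights.

*Slack.* Fix a belief and a tuple. We may assume that each vector of the tuple is the winner in its set, since otherwise the slack at this belief is negative. Let $j_a$ be the index of the winner in $\mathcal V_a$. Then $h^a_{j_a}\ge h^a_j-\eta$ for all $j\in J_a$. By (2), this holds for all $j$.

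Since $j_1$ is odd and $j_k$ is even, there is an $a$ for which $j=j_a$ is odd and $j'=j_{a+1}$ is even. We have

$$(h^a_j-h^a_{j'})+(h^{a+1}_{j'}-h^{a+1}_j)=\theta_{a+1}-\theta_a=\delta .$$

Each term is at least $-\eta$, so each is at most $\delta+\eta$. Also, one of $\langle j'-j\rangle$ and $\langle j-j'\rangle$ is at least $L/2$. Thus for some $c\in\{a,a+1\}$, the index $i=j_c$ has a rival $i'$ with

$$\langle i'-i\rangle\ge L/2,\qquad h^c_i-h^c_{i'}\le\delta+\eta. \tag{4}$$

Suppose first that $i'\notin J_c$ and $i'+1=i$. Then (2) and (4) give $Lx_i\le\delta+\eta$. The scaled constraint against the twin has value at most $|y_i|\le x_i\le(\delta+\eta)/L$.

Otherwise we may assume that $i'\in J_c$, because if it is not, replacing it by $i'+1$ preserves (4). The winner then beats the better vector of index $i'$ by at most $\delta+2\eta=3\delta/2$. By (3), this constraint has weight at least $L/2-1$.

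In both cases the slack is at most $3\delta/(L-2)$. The theorem follows from $L-2\ge(|S|-7)/2$. ∎

The witness points here are not chosen perversely. Since $\langle j'-i\rangle-\langle j-i\rangle\le\langle j'-j\rangle$, each of them maximizes all the constraints of its vector simultaneously. The scaling simply divides each constraint by its largest coefficient.

### 4.2 UNIT SCALING

The preceding example does not settle the case of unit scaling, because its constraints have very different weights. That case needs another construction.

**Theorem 3** *There is a constant $C$ such that, for all $k\ge2$ and $|S|\ge C$, there are $k$ sets with margin 1 under unit scaling in which every tuple has slack at most*

$$\frac{C\log|S|}{k|S|}.$$

We first build two sets that play a guessing game, in the spirit of hat-guessing strategies (Butler et al. 2008). The states are divided into two blocks. Each set reads the belief on one block and uses it to decide where to place its ties in the other block. At every belief, one of the two sets will have a near tie.

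Let $D=\lfloor|S|/130\rfloor$, which we assume to be sufficiently large, and put

$$\ell=\lceil3\log_2D\rceil,\qquad N=2^\ell,\qquad r=\lfloor D/\ell\rfloor+1,\qquad q=64D.$$

Then $D^3\le N<2D^3$, $\;r\le D$, and $D<r\ell\le2D$. We write $[n]=\{1,\dots,n\}$. Part (a) of the next lemma is a standard random construction related to superimposed codes (Kautz & Singleton 1964).

**Lemma 2** *There are $\ell$-element sets $A_1,\dots,A_N\subseteq[D]$ and linear functions $g_1,\dots,g_N$ on $\mathbb R^q$ with the following properties.*

*(a) Every $H\subseteq[D]$ with $|H|\le D/4$ contains $A_j$ for fewer than $r$ indices $j$.*

*(b) For every $J\subseteq[N]$ with $|J|\le r$ and all signs $\pi_j=\pm1$, there is an $x$ with $\|x\|_1\le1$ and $\pi_jg_j(x)=4$ for all $j\in J$.*

*(c) For every $x$ with $\|x\|_1\le1$, there is a $j$ with $|g_j(x)|\le1/D$.*

**Proof.** Choose the $A_j$ independently and uniformly. Property (a) fails with probability at most $2^DN^r4^{-\ell r}=2^{D-\ell r}<1$.

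Let $G$ be an $N\times q$ matrix of independent standard normal entries, with rows $G_j$, and put $g_j(x)=8\sqrt D\,G_j\cdot x$. We show that (b) and (c) hold with probability tending to 1.

The smallest singular value of an $r\times q$ standard normal matrix is below $\sqrt q-\sqrt r-u$ with probability at most $e^{-u^2/2}$ (Davidson & Szarek 2001, Theorem II.13). Take $u=3\sqrt D$. There are at most $N^r\le4^D$ choices of $r$ rows, and $4^De^{-9D/2}\to0$. So with high probability all these submatrices have smallest singular value at least $4\sqrt D$.

For (b) we may assume $|J|=r$. The system $G_j\cdot x=\pi_j$ for $j\in J$ then has a solution with $\|x\|_2\le\sqrt r/(4\sqrt D)\le1/4$. Hence $\|x\|_1\le2\sqrt D$, and dividing $x$ by $2\sqrt D$ gives (b).

For (c), all entries of $G$ have absolute value at most $D$ with high probability. Rounding the coordinates of $x$ toward zero to multiples of $D^{-4}$ then changes each $g_j(x)$ by at most $512D^{-3/2}\le1/(2D)$. There are at most $(3D^4)^q=e^{O(D\log D)}$ rounded points.

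At each rounded point, the numbers $G_j\cdot x$ are independent centered normals of variance at most 1. Each has absolute value at most $D^{-3/2}/16$ with probability at least $D^{-3/2}/32$, and in that event $|g_j(x)|\le1/(2D)$. The probability that this happens for no $j$ is at most $e^{-D^{3/2}/32}$. A union bound over the rounded points gives (c). ∎

Put $\tau=20\ell/D$. For large $D$ we have $\tau\le1/2$.

**Lemma 3** *There are sets $\mathcal U$ and $\mathcal W$ over $130D$ states, with margin 4 under unit scaling, and a label $\chi(v)=\pm1$ for each vector, such that the following holds. Suppose that at some belief, $u\in\mathcal U$ and $w\in\mathcal W$ are each within 1 of the best value in their own set. Then at least one of them is within $2\tau$, at that belief, of a vector in its own set with the opposite label.*

**Proof.** The first block has states $(i,\pm)$ for $i\in[q]$. The second has separate states $(c,\pm)$ for $c\in[D]$. Let $x(b)\in\mathbb R^q$ and $y(b)\in\mathbb R^D$ list the differences $b(\cdot,+)-b(\cdot,-)$ in the two blocks. Every $x$ with $\|x\|_1\le1$ arises from a distribution on the first block, since spare mass can be split equally between a pair of states.

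*Reading a block.* For each block, fix a finite Euclidean $\xi$-net of the distributions on it, where $\xi>0$ is chosen below. Let $z$ be the restriction of $b$ to the block, and $|z|$ its total mass. For a net point $\alpha$, define the linear function

$$h_\alpha(b)=2\alpha\cdot z-|z|\,\|\alpha\|_2^2 .$$

When $|z|>0$ and $\bar z=z/|z|$, this equals $|z|\,(\|\bar z\|_2^2-\|\bar z-\alpha\|_2^2)$. Two facts follow.

- If $z=\alpha/2$, then $h_\alpha(b)>h_{\alpha'}(b)$ for all other net points $\alpha'$.
- If $h_\alpha(b)\ge\max_{\alpha'}h_{\alpha'}(b)-\xi^2$, then $\|z-|z|\alpha\|_2^2\le2\xi^2$. Indeed, $|z|\,\|\bar z-\alpha\|_2^2\le|z|\xi^2+\xi^2$ and $|z|\le1$. The case $z=0$ is trivial.

Choose $\xi$ so small that the last conclusion implies

$$\big|g_j(x(b))-|z|\,g_j(x(\alpha))\big|\le1/D\ \ \text{for all } j \tag{5}$$

for the first block, and

$$\big|y_c(b)-|z|\,y_c(\alpha)\big|\le1/D\ \ \text{for all } c \tag{6}$$

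for the second.

*Tests.* Each net point $\alpha$ receives a family $T_\alpha$ of linear functions of the other block.

For $\alpha$ in the first net, use Lemma 2(c) to choose $j(\alpha)$ with $|g_{j(\alpha)}(x(\alpha))|\le1/D$. Let

$$T_\alpha=\{4\ell\,y_c\mid c\in A_{j(\alpha)}\}.$$

For $\alpha$ in the second net, let $H(\alpha)=\{c\mid |y_c(\alpha)|>4/D\}$. This set has at most $D/4$ elements. Let

$$T_\alpha=\{g_j(x)\mid A_j\subseteq H(\alpha)\}.$$

By Lemma 2(a), this family has fewer than $r$ members. It may be empty.

In both cases, for any signs $\pi_f$ there is a distribution on the other block at which $\pi_ff\ge4$ for all $f\in T_\alpha$. In the first case, put mass $1/\ell$ on each of the appropriate states. In the second, use Lemma 2(b).

*The sets.* Let $\mathcal U$ consist of all vectors

$$Mh_\alpha+\sum_{f\in T_\alpha}\pi_ff$$

with $\alpha$ in the first net and arbitrary signs. Label such a vector by $\chi=\prod_f\pi_f$. Define $\mathcal W$ in the same way from the second net. Let $\Gamma$ bound the absolute values of all the signed sums on $\mathcal B$. It does not depend on $M$, which we take sufficiently large.

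*Margin.* Given a vector, take the equal mixture of $\alpha$ and a distribution on the other block at which all $\pi_ff\ge4$. At this belief all $\pi_ff\ge2$, so every other choice of signs loses by at least 4. Every other net point loses by at least 4 when $M$ is large, by the first fact above.

*Near ties.* Let $u$ and $w$ be as in the statement, at a belief $b$, with net points $\alpha$ and $\alpha'$. Their functions $h_\alpha$ and $h_{\alpha'}$ are within $(2\Gamma+1)/M\le\xi^2$ of the respective maxima. So (5) holds for $\alpha$, and (6) holds for $\alpha'$. Let $j=j(\alpha)$.

If $A_j\subseteq H(\alpha')$, then $g_j$ is a test of $w$, and (5) gives $|g_j(x(b))|\le2/D\le\tau$.

Otherwise there is a $c\in A_j$ outside $H(\alpha')$. Then $4\ell y_c$ is a test of $u$, and (6) gives $|4\ell y_c(b)|\le20\ell/D=\tau$.

In either case, flipping the sign of this test reverses the label and changes the value by at most $2\tau$. ∎

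It remains to gain the factor $k$. We use shifted copies of the two sets.

**Proof of Theorem 3.** Let $m=\lfloor k/2\rfloor$. For $a=1,\dots,m$, put $\theta_a=-\tau+(2a-1)\tau/m$ and

$$\mathcal U_a=\{u+\theta_a\chi(u)\mid u\in\mathcal U\},\qquad \mathcal W_a=\{w+\theta_a\chi(w)\mid w\in\mathcal W\}.$$

If $k$ is odd, repeat one of these sets. The margin is at least $4-2\tau\ge1$. Fix a belief $b$ and a tuple. As before, we may assume that the tuple consists of winners at $b$.

Suppose that the winners in $\mathcal U_a$ and $\mathcal U_{a+1}$ come from different vectors $u,u'\in\mathcal U$. The advantage of $u$ over $u'$ in $\mathcal U_a$ and that of $u'$ over $u$ in $\mathcal U_{a+1}$ sum to

$$(\theta_a-\theta_{a+1})(\chi(u)-\chi(u'))\le4\tau/m .$$

So the slack is at most $2\tau/m$. The same argument applies to the sets $\mathcal W_a$.

Otherwise a single $u$ wins in every $\mathcal U_a$, and a single $w$ wins in every $\mathcal W_a$. Both are within $2\tau\le1$ of the best values in the unshifted sets. By Lemma 3, one of them, say $u$, has a rival $u'$ of opposite label with $b\cdot(u-u')\le2\tau$. Choose $a\in\{1,m\}$ so that $\theta_a\chi(u)=-\tau+\tau/m$. In $\mathcal U_a$, the advantage of $u$ over $u'$ is

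$$b\cdot(u-u')+2\theta_a\chi(u)\le2\tau/m .$$

Thus every tuple has slack at most $2\tau/m=40\ell/(mD)=O(\log|S|/(k|S|))$. ∎

### 4.3 SMALL TOLERANCES

Theorems 2 and 3 concern the tolerance at which everything is lost. Adding one state and one set turns them into lower bounds on the loss at smaller tolerances.

**Theorem 4** *Let $k\ge3$ and $0<\varepsilon<1/(kd)$.*

*(a) If $|S|\ge9$, there are $k$ minimal sets and witness points for which, under witness scaling, $\varepsilon$-IBIP loses at least $(k-2)(|S|-8)\,\varepsilon\Delta/24$ at some belief.*

*(b) If $|S|$ is sufficiently large, there are $k$ sets with margin 1 under unit scaling for which $\varepsilon$-IBIP loses $\Omega(k|S|\,\varepsilon\Delta/\log|S|)$ at some belief.*

**Proof.** Take the example of Theorem 2 or 3 with $k-1$ sets and $|S|-1$ states, and let $\mu$ be its bound on the slack. Enlarging $C$ if necessary, we have $\lambda_0=\varepsilon/\mu\le1/2$.

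Add a state $s_0$ at which all the vectors are zero, keeping the same witness points and weights. Write $\lambda=1-b(s_0)$. By linearity, every tuple from the $k-1$ sets has slack at most $\lambda\mu$ at $b$.

Now add the set $\mathcal V_k=\{0,v\}$, where $b\cdot v=M(\lambda_0-\lambda)$. For large $M$, the input has margin 1 and $\Delta\le2M$. For a tuple containing $v$ to have slack greater than $\varepsilon$ at $b$, we would need both $\lambda<\lambda_0$ and $\lambda\mu>\varepsilon$. This is impossible, so no such tuple is returned.

The output is nonempty by Theorem 1. At the point mass on $s_0$ we therefore have $\hat V=0$, while

$$V=M\lambda_0\ge\frac{\varepsilon\Delta}{2\mu}.$$

Substituting the two values of $\mu$ gives (a) and (b). ∎

### 4.4 REALIZATION IN A POMDP

Feng and Zilberstein remark that arbitrary vector sets can be produced by one dynamic programming update. Since our bounds depend on $|S|$, we check that two additional states $s_1,s_2$ suffice.

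Use one action, zero rewards and a discount factor $\beta\in(0,1)$. Each original state stays put with probability $1/2$, and moves to each of $s_1,s_2$ with probability $1/4$. The new states have the same transition probabilities as one fixed original state. Observation $z\in[k]$ has probability $1/k$ in every state except $s_2$. In $s_2$ it has probability $q_z$, where the $q_z$ are distinct.

For each $v\in\mathcal V_i$, include in the current value function a vector with entry $2kv(s)/\beta$ at each original state $s$, entry $-4Mkq_i^2/\beta$ at $s_1$, and entry $8Mq_i/\beta$ at $s_2$. Its backup through observation $z$ has entries

$$v(s)+M\big(q_z^2-(q_i-q_z)^2\big).$$

For large $M$, the vectors with $i\ne z$ are pointwise dominated. The set for observation $z$ is therefore $\mathcal V_z$ plus a constant, with $s_1$ and $s_2$ acting as copies of a state. Slacks, losses and the spread are unchanged.

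## 5 CONCLUSIONS

We have determined how much tolerance intersection-based pruning can afford in the worst case. Under witness scaling the threshold is $\Theta(1/(k|S|))$ for $k\ge2$ and $|S|\ge8$. Below $1/(kd)$, the worst-case loss is $\Theta(k|S|\varepsilon\Delta)$ for $k\ge3$ and $|S|\ge9$. The sizes of the input sets do not enter the guarantee. Under unit scaling, with many states, the same statements hold for $\varepsilon/\gamma$ up to a factor $O(\log|S|)$.

Our model assumes a solver that is reliable whenever the scaled slack exceeds $\varepsilon$. It is not a rounding analysis of a particular solver. The upper bound covers RBIP, but the lower bounds are proved only for IBIP, since RBIP drops constraints as it proceeds and may keep more vectors. We have not closed the logarithmic gap for unit scaling. The sets in Theorem 3 are also exponentially large, and it remains open whether sets of polynomial size can behave as badly under that scaling.
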